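# On the Optimal Depth of Layer Normalization Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network built only from linear layers and layer normalization (LN) is called an LN-Net. Ni et al. (2024) proved that, with 3 neurons per layer, it classifies any $m$ samples using $m-2$ LN layers for two classes and $2m$ LN layers in general. This paper determines how many LN layers are needed, including the leading constant. For every width $W\ge3$, the optimal worst-case depth for binary classification is $m/(W^2+W-4)+O(W^2\log m)$. At width 3 this is $m/8+O(\log m)$. For every fixed $W\ge4$, the same leading term is optimal for any number of classes. At width 3, we further show that $\lceil m/4\rceil+6$ layers fit arbitrary real labels exactly, which is optimal up to an additive constant. The samples are only assumed to be distinct.

## 1 Introduction

Layer normalization (Ba et al., 2016) was designed to stabilize training, but it is also a nonlinear map. Ni et al. (2024) showed that this nonlinearity alone can classify every finite dataset. Their Projection Merge Algorithm uses each LN layer on 3 neurons to merge a pair of samples with the same label. It needs at most $m-2$ layers for two classes, and an extension needs at most $2m$ layers for more classes. For wider networks they again obtain depth $O(m)$, and they describe their capacity results as loose.

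Two questions remain: how many samples can one LN layer handle, and what does width contribute? Let $D_W(m,C)$ be the least depth at which LN-Nets of width $W$ classify every set of $m$ distinct samples with labels from $C$ classes. Our main result is that, for all $W\ge3$ and $m\ge2$,

$$
\frac{m}{W^2+W-4}-1\;\le\;D_W(m,2)\;\le\;\frac{m}{W^2+W-4}+O(W^2\log m).
$$

Thus a layer handles asymptotically 8 samples at width 3, 16 at width 4 and 26 at width 5.

We first prove the lower bound (Theorem 1). After its symmetries are removed, a layer has $p=W(W+1)/2-2$ parameters, and in the worst case one parameter accounts for at most two samples.

The main difficulty is to use all $p$ parameters of almost every layer, on every dataset. At width 3 we have $p=4$, and we construct a layer that merges four pairs at once. This gives exact interpolation at depth $\lceil m/4\rceil+6$ and binary classification at depth $m/8+O(\log m)$ (Theorem 2). Both bounds of Ni et al. are thereby improved by an asymptotic factor of 8.

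At width $W\ge4$, we show that a layer can store $p$ arbitrary real numbers without disturbing those stored in other layers. A binary search through these numbers attains the lower bound. More classes cost only $O(\sqrt{m\log C})$ further layers (Theorem 3).

## 2 Preliminary and Notation

We write $[k]=\{1,\dots,k\}$ and $\|\cdot\|$ for the Euclidean norm. Constants in $O(\cdot)$ are absolute. Throughout, $W\ge3$, $2\le C\le m$, and

$$
n=W-2,\qquad p=\frac{W(W+1)}2-2,\qquad\text{so that}\quad 2p=W^2+W-4 .
$$

**LN-Net.** LN subtracts from a vector the mean of its coordinates and divides by their standard deviation. An LN-Net is a map $f=\varphi_{L+1}\circ LN\circ\varphi_L\circ\cdots\circ LN\circ\varphi_1$ with affine $\varphi_l$. Its *depth* is $L$. It has *width* $W$ if each LN acts on at most $W$ neurons. No standard deviation may vanish at a sample.

**Definition 1 (Optimal depth).** A network with $C$ outputs *classifies* samples $x_i$ with labels $y_i\in[C]$ if $f_{y_i}(x_i)>f_c(x_i)$ for all $i$ and all $c\ne y_i$. We denote by $D_W(m,C)$ the least $L$ such that any $m$ distinct labelled samples, in any $\mathbb R^d$, are classified by an LN-Net of width $W$ and depth at most $L$.

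A generic linear functional is injective on a finite set. In all constructions we therefore take the samples to be distinct real numbers.

**Homogeneous form.** For $h\in\mathbb R^{W-1}$, put $\mathcal N(h)=(h,\|h\|)\in\mathbb R^W$. In an orthonormal basis of the zero-sum hyperplane, LN is a constant multiple of $h\mapsto h/\|h\|$, as observed by Ni et al. (2024). An affine function of $h/\|h\|$ is a linear function of $\mathcal N(h)$ divided by $\|h\|$, and the next LN removes this positive factor. Narrower layers can be padded with zeros. Hence the LN-Nets of width $W$ and depth $L\ge1$ are exactly the maps

$$
v_0=(1,x),\qquad h_l=M_lv_{l-1}\in\mathbb R^{W-1},\qquad v_l=\mathcal N(h_l),\qquad f(x)=\frac{M_{L+1}v_L}{\|h_L\|},\tag{1}
$$

with arbitrary matrices $M_l$.

**Reachability.** A *configuration* assigns a vector in $\mathbb R^W$ to each sample. There are two free moves: applying a common linear map, and multiplying each vector by its own positive number. A *layer* is a move $v\mapsto\mathcal N(Mv)$ with $Mv\neq0$ at every sample. A configuration is *reachable at cost $L$* if it is a limit of configurations obtained by free moves and at most $L$ layers.

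A fixed sequence of moves is continuous near any configuration on which it is defined, so costs add under composition. Layers commute with positive rescaling, and strict inequalities survive small perturbations. To classify at depth $L$, it therefore suffices to reach from $(1,x_i,0,\dots,0)$, at cost $L$, a configuration that is classified by $C$ linear scores.

For $z\in\mathbb R^n$, *state $z$* means the vector $(1,z,0)$. We call the coordinates of $z$ *registers*. Affine maps of the registers are free. PL means continuous and piecewise linear.

**Lemma 1.** *Starting from state $z$:*

*(a) The vector $(1,z,\omega(z))$ is reachable at cost 1 if $\omega$ is a nonnegative polynomial of degree at most 2, or the absolute value of an affine function.*

*(b) Adding PL functions of one register to the other registers costs at most $b$, if their breakpoints lie in a common set of size $b$.*

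*(c) Applying to one register a strictly increasing PL function with $b$ breakpoints costs at most $b$.*

The proof is in Appendix A.

## 3 A Lower Bound on the Depth

**Theorem 1.** *We have $D_W(m,C)\ge m/(2p)-1$. Moreover, fitting all real label vectors exactly on $m$ given distinct points of $\mathbb R$ requires depth at least $(m-2)/p$.*

The proof combines a normal form with the idea behind Sontag's (1997) bound. We use the following standard facts (Bochnak et al., 1998, Chapter 2). Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic subset of $\mathbb R$ has finite boundary. Taking the closure preserves dimension. A semialgebraic map does not increase dimension, and preserves it if its fibres are finite.

*Proof.* Consider (1) with scalar input and scalar output. For $l=1,\dots,L$ in turn, use the QR decomposition to write $M_l=\lambda OU$. Here $\lambda>0$, $O$ is orthogonal, and $U$ is upper triangular with Frobenius norm 1. Since $\mathcal N(\lambda Oh)=\lambda\,\mathrm{diag}(O,1)\,\mathcal N(h)$, we can replace $M_l$ by $U$ and absorb $O$ into $M_{l+1}$ without changing $f$.

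Now $M_1$ lies on a sphere of dimension 2, and each of $M_2,\dots,M_L$ lies on a sphere of dimension $p$. The output row has $W\le p$ entries. All networks of depth at most $L$, including affine functions, are thus described by a semialgebraic parameter set $\Theta$ with $\dim\Theta\le pL+2$. If the outputs at $m$ given points cover $\mathbb R^m$, then $m\le pL+2$. This proves the second claim.

For the first claim, put $g_\theta(x)=M_{L+1}v_L(x)$, and likewise for smaller depths. This function is semialgebraic in $(\theta,x)$ and is defined for all $x$. It has the sign of the network output wherever that output is defined. Let $B_\theta$ be the finite boundary of $\{x:g_\theta(x)>0\}$, and let $k=\lfloor m/2\rfloor$. The set

$$
Z=\{(\theta,b_1,\dots,b_k):\theta\in\Theta,\ b_1,\dots,b_k\in B_\theta\}
$$

has finite fibres over $\Theta$, so $\dim Z\le pL+2$.

Let $L=D_W(m,C)$. Take distinct $a_1,\dots,a_k\in\mathbb R$ and a small $\delta>0$. Give each $a_i$ the label 1 and each $a_i+\delta$ the label 2, and add one more sample if $m$ is odd. For a classifying network, let $\theta$ describe $f_1-f_2$. Then $B_\theta$ meets every interval $[a_i,a_i+\delta]$. So the projection of $Z$ to $\mathbb R^k$ is dense, and $k\le pL+2$. Therefore $L\ge(m-5)/(2p)\ge m/(2p)-1$. ∎

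**Summary.** In the worst case, a layer accounts for at most $p$ real labels or $2p$ class labels. The next two sections give the constructions.

## 4 Capacity of an LN-Net with Three Neurons

**Theorem 2.**

*(a) Given $m$ distinct samples with any real labels, some LN-Net of width 3 and depth at most $\lceil m/4\rceil+6$ outputs these labels exactly.*

*(b) We have*
$$
D_3(m,C)\le\Big\lceil\Big(1-\frac1C\Big)\frac m4\Big\rceil+\lceil\log_2m\rceil+8 .
$$

The networks of Ni et al. send each class to a single point. Part (a) does so as well. For two classes, so does part (b) after one more LN, applied to $(f_1-f_2)\cdot(1,-1,0)$.

### 4.1 Merging Four Pairs with One LN

We represent a real number $x$ by the direction of the vector $(P,Q)=(x,1)$.

**Definition 2 (Stage).** Let $t,\alpha\in\mathbb R$ and $\nu,\beta>0$. Given a direction $(P,Q)$, put $h=(P-tQ,\,2\sqrt\nu\,Q)$. There is a unique $z\in\mathbb R\cup\{\infty\}$ for which $\mathcal N(h)$ is a positive multiple of

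$$
(z^2-\nu,\ 2\sqrt\nu\,z,\ z^2+\nu),\tag{2}
$$

where $z=\infty$ stands for $(1,0,1)$. The *stage* with these parameters outputs the direction of $\big((z-\alpha)^2+\beta,\ z-\alpha\big)$, which is $(1,0)$ when $z=\infty$.

Every polynomial of degree at most 2 in $z$ is a linear function of (2), so a stage uses one LN layer. It is defined on all directions, and is smooth in the direction and the parameters. The correspondence between input directions and values of $z$ is a bijection.

For a real input $x$, the value of $z$ is the positive root of $z-\nu/z=x-t$, namely

$$
\psi(x)=\tfrac12\Big(x-t+\sqrt{(x-t)^2+4\nu}\Big).
$$

If $\psi(x)>\alpha$, the output represents the real number

$$
G(x)=\psi(x)-\alpha+\frac{\beta}{\psi(x)-\alpha}.
$$

Two distinct such inputs are merged exactly when $(\psi(x)-\alpha)(\psi(x')-\alpha)=\beta$. In particular, merged pairs are disjoint.

**Definition 3 (Regular stage).** A stage is *regular* on a finite set $A\subset\mathbb R$ if:

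- (R1) $\psi(a)>\alpha$ and $(\psi(a)-\alpha)^2\ne\beta$ for all $a\in A$, so that $G'(a)\ne0$;
- (R2) the differentials of $G(a)-G(a')$ with respect to $(t,\nu,\alpha,\beta)$, one for each merged pair in $A$, are linearly independent.

As an example, take $t=-\varepsilon$, $\nu=2\varepsilon^2$, $\alpha=0$ and $\beta=2$ with $\varepsilon$ small. To leading order, the points $-2,-1,0,1,2$ go to $2\varepsilon^{-2},\varepsilon^{-2},\varepsilon^{-1},3,3$, while the distant points $\varepsilon^{-1},\varepsilon^{-2},2\varepsilon^{-2}$ stay in place. We call these distant points *sinks*. Three points land near the sinks and two land near each other. The proof of the next proposition makes these four coincidences exact and reuses the sinks in later stages.

**Proposition 1.** *Any set of $k\ge1$ real numbers, together with three suitable additional numbers, can be sent to a single point by at most $\lceil k/4\rceil+5$ stages, each regular on the set it receives.*

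Apply this to a set $A$. Let $\Phi_\theta$ be the composition of the stages, $\theta_0$ the chosen parameters, and $x_*$ the common image. Let $\chi$ be smooth near $x_*$, with $\chi(x_*)=0$ and $\chi'(x_*)\ne0$. Put

$$
F_{\theta,b}(x)=\chi(\Phi_\theta(x))+b .
$$

For each real $x$ with $\Phi_{\theta_0}(x)=x_*$, let $\lambda_x$ be the differential of $(\theta,b)\mapsto F_{\theta,b}(x)$ at $(\theta_0,0)$.

**Proposition 2.** *The linear forms $\lambda_a$, $a\in A$, are linearly independent. If $x\notin A$ is also sent to $x_*$, then $\lambda_x\ne\lambda_a$ for every $a\in A$.*

Both propositions are proved in Appendix B.

### 4.2 LN for Real Labels

*Proof of Theorem 2(a).* Let $A$ be the set of all samples. After the stages, use one LN with $h=(P-x_*Q,\,Q)$, and output $h_1/\|h\|+b$. This is $F_{\theta,b}$ with $\chi(x)=(x-x_*)/\sqrt{1+(x-x_*)^2}$.

By Proposition 2, the map from $(\theta,b)$ to the $m$ outputs is a submersion at $(\theta_0,0)$, where its value is $0$. Its image contains a neighbourhood of $0$, and hence a small positive multiple of the label vector. Rescale the output layer. ∎

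### 4.3 LN for Class Labels

For classification we merge only the samples outside the largest class. A sample of that class may then be sent to $x_*$ by accident. This is a case of what Ni et al. call *confusion*, and they spend an extra layer per merge to prevent it. We instead remove all confusions at the end. Let $T_N$ be the Chebyshev polynomial defined by $T_N(\cos\vartheta)=\cos N\vartheta$.

**Proposition 3.** *Let $A\subset X_0$ with $|X_0|\le m$, and let $N\ge4m$. Let $\lambda_x$, $x\in X_0$, be linear forms on a finite-dimensional real space which all equal 1 at some common vector. Suppose that the $\lambda_a$, $a\in A$, are independent, and that $\lambda_x\ne\lambda_a$ for $x\notin A$ and $a\in A$. Then there are a vector $\xi$ and a number $\tau\in(-1,1)$ such that, for $x\in X_0$,*
$$
T_N(\lambda_x(\xi))=\tau\iff x\in A .
$$

The proof is in Appendix B.

*Proof of Theorem 2(b).* Assume that class $C$ is the largest, and let $A$ consist of all other samples. Then $|A|\le(1-1/C)m$, and we may assume $A\ne\emptyset$.

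Apply the stages of Proposition 1. Then apply one LN to a rotation of $(P,Q)$, and read off $z$ from (2) with $\nu=1$. Choose the rotation so that no sample has $z=\infty$ at $\theta_0$. Take $\chi=z-z_*$, where $z_*$ is the value at $x_*$. For parameters near $(\theta_0,0)$, $F$ is now finite at every sample, and $(1,F,F^2)$ is reached at cost $\lceil|A|/4\rceil+6$.

Let $X_0$ be the set of samples sent to $x_*$ at $\theta_0$. These are exactly the samples with $F_{\theta_0,0}=0$. Their forms $\lambda_x$ all equal 1 in the direction of $b$. So Proposition 3 applies with $N=2^r$ and $r=\lceil\log_2m\rceil+2$.

Since $|\tau|<1$, all roots of $T_N-\tau$ are simple. The $\lambda_a$ are independent, so for small $\delta>0$ we can move $\xi$ slightly to obtain

$$
T_N(\lambda_a(\xi))=\tau+\delta y_a\quad(a\in A),\qquad |T_N(\lambda_x(\xi))-\tau|>C\delta\quad(x\in X_0\setminus A),
$$

where $y_a$ is the label of $a$. Use the parameters $(\theta_0,0)+\varepsilon\xi$, and put $Y=(T_N(F/\varepsilon)-\tau)/\delta$. As $\varepsilon\to0$, we have $F(x)/\varepsilon\to\lambda_x(\xi)$ on $X_0$, and $|F(x)/\varepsilon|\to\infty$ at the other samples. Fix $\varepsilon$ so small that $|Y(a)-y_a|<1/2$ on $A$ and $|Y|>C$ off $A$.

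The polynomial $T_N$ is the $r$-fold iterate of $2u^2-1$. By Lemma 1(a), we reach $(1,Y,Y^2)$ at further cost $r$. The scores $\frac14-(Y-c)^2$ for $c<C$, and $0$ for class $C$, classify all samples. ∎

**Summary.** With Theorem 1, the optimal depth at width 3 is $m/4+O(1)$ for real labels and $m/8+O(\log m)$ for binary labels.

## 5 Capacity of a Wider LN-Net

In this section $W\ge4$, so there are $n\ge2$ registers.

**Theorem 3.** *For $W\ge4$,*
$$
D_W(m,2)\le\frac m{2p}+O(W^2\log m),\qquad D_W(m,C)\le\frac m{2p}+O\big(W^2\log m+\sqrt{m\log C}\big).
$$

### 5.1 Storing $p$ Numbers in One LN

We first compute the effect of layers close to the identity.

**Proposition 4.** *For $k\in[K]$, let $R_k$ be a polynomial of degree at most 2 on $\mathbb R^n$, let $\gamma_k\in\mathbb R^n$, and let $\sigma_k>0$. For small $\eta$, we can reach from state $z$, at cost $K+1$, a state*
$$
z+\eta\sum_{k=1}^K\frac{R_k(z)\,(z-\gamma_k)}{\|z-\gamma_k\|^2+\sigma_k^2}+o(\eta).
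$$
*The remainder is uniform for $z$ in a bounded set.*

The last coordinate of one summand has the form

$$
\phi_\theta(z)=\frac{R(z)\,(z_n-\gamma_n)}{\|z-\gamma\|^2+\sigma^2},\qquad\theta=(R,\gamma,\sigma).
$$

From now on, we require that *$R$ has no $z_1^2$ term*. Since $n\ge2$, this gives

$$
\phi_\theta(z+se_1)\to0\quad\text{as }|s|\to\infty,\tag{3}
$$

where $e_1$ is the first basis vector. The number of remaining parameters is $\big(\binom{n+2}2-1\big)+n+1=p$. The next proposition shows that they act independently.

**Proposition 5.** *Let $\theta_0=(1,0,1)$. There are points $a_1,\dots,a_p\in\mathbb R^n$ with $0<a_{1,n}<\dots<a_{p,n}$ such that $\theta\mapsto(\phi_\theta(a_j))_{j\in[p]}$ has an invertible derivative at $\theta_0$.*

Propositions 4 and 5 are proved in Appendix C. We now place copies of $\{a_1,\dots,a_p\}$ far apart along the first axis and give each copy one layer. Write $\langle l,w\rangle$ for the state $(l,0,\dots,0,w)$.

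**Proposition 6.** *Suppose that each sample is in a state $\langle l,j+\rho\rangle$ with $l\in\mathbb Z$, $j\in[p]$ and $|\rho|\le1/8$. Let $I$ be a finite interval of integers, and let $t_{l,j}$ be real numbers that vanish for $l\notin I$. Suppose that $|\rho-t_{l,j}|\le1/8$ at each sample. Then $\langle l,j+\rho-t_{l,j}\rangle$ is reachable at cost $|I|+9p$.*

*Proof.* Put $b_j=\phi_{\theta_0}(a_j)>0$. By Proposition 5 and the inverse function theorem, there are $0<\kappa<\min_jb_j$ and parameters $\theta^{(k)}$, $k\in I$, with

$$
\phi_{\theta^{(k)}}(a_j)=b_j-\kappa t_{k,j}\qquad(j\in[p]).
$$

Let $S$ be large, and then let $\eta>0$ be small. By Lemma 1(b) and (c), at cost $4p$ we reach the state

$$
z=Sl\,e_1+a_j+\eta\kappa\rho\,e_n .
$$

Apply Proposition 4, at cost $|I|+1$, with the summand given by $\theta^{(k)}$ translated by $Ske_1$. The last register becomes

$$
a_{j,n}+\eta\kappa\rho+\eta\sum_{k\in I}\phi_{\theta^{(k)}}\big(a_j+S(l-k)e_1\big)+o(\eta)
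=a_{j,n}+\eta b_j\mathbf 1_{\{l\in I\}}+\eta\kappa(\rho-t_{l,j}+E).
$$

By (3), the error $E$ tends to 0 at every sample if we let $\eta\to0$ and then $S\to\infty$.

For small $\eta$, there is a strictly increasing PL function with at most $4p$ breakpoints such that, for all $j$ and $|s|\le1/5$,

$$
a_{j,n}+\eta\kappa s\mapsto j-\tfrac12+s,\qquad a_{j,n}+\eta b_j+\eta\kappa s\mapsto j+s .
$$

Indeed, the $2p$ source intervals are disjoint, and so are their targets, in the same order. Apply this function to the last register, divide the first register by $S$, and clear the others.

In the limit, we reach $\langle l,j+\rho-t_{l,j}\rangle$ if $l\in I$, and $\langle l,j-\frac12+\rho\rangle$ otherwise. Finally, add to the last register a PL function of $l$ that is $0$ on $I$ and $\frac12$ at the other integers. It needs at most four breakpoints. The total cost is $|I|+8p+5\le|I|+9p$. ∎

### 5.2 LN for Binary Classification

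The stored numbers will be the *pivots* of $p$ binary search trees.

**Proposition 7.** *Let the samples and $pK$ distinct pivots lie in $(0,1/8)$, with $K\ge1$. At cost $K+O(p\log(2K))$, we can reach states $\langle l,j+\rho\rangle$ with $l\in[4K]$, $j\in[p]$ and $|\rho|<1/8$, such that:*

*(i) $\rho=0$ exactly at the samples that are pivots;*

*(ii) two samples have different pairs $(l,j)$ whenever the closed interval between them contains a pivot.*

*Proof.* Cut $(0,1/8)$ into $p$ intervals with $K$ pivots each, at points that are neither samples nor pivots. By Lemma 1(c), at cost $2p$ we put each sample $x$ of the $j$-th interval into state $\langle1,j+x\rangle$.

Arrange the positive integers in a binary tree. Level $r$ consists of $2^r,\dots,2^{r+1}-1$. A node $l$ on this level has left child $l+2^r$ and right child $l+2^{r+1}$. The nodes $1,\dots,K$ form a subtree in which only the last level can be incomplete. For each $j$, place the pivots of the $j$-th interval on these nodes in search-tree order.

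For $r=0,\dots,\lfloor\log_2K\rfloor$, perform two steps.

1. Apply Proposition 6, with $I$ the set of nodes $l\le K$ on level $r$. Let $t_{l,j}$ be the pivot at $l$ minus the pivot at its parent, with nothing subtracted at the root. For a sample at a node of $I$, $\rho$ becomes the sample minus the pivot at that node.
2. Add $2^r$, $0$ or $2^{r+1}$ to $l$, according as $\rho<0$, $\rho=0$ or $\rho>0$. On the finitely many samples, this increment is a PL function of $j+\rho$ with at most $5p$ breakpoints.

A sample that meets its own pivot stays at that node with $\rho=0$, because later intervals $I$ do not contain that node. Every other sample has $\rho\ne0$ throughout, and ends on level $\lfloor\log_2K\rfloor+1$. Its final node determines its search path, and hence its position among the pivots of its interval. This gives (i), (ii) and $l<4K$. Each round costs at most $|I|+14p$, and the sizes $|I|$ sum to $K$. ∎

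*Proof of Theorem 3 for two classes.* Rescale the samples into $(0,1/8)$, and put $K=\lceil m/(2p)\rceil$. Take as pivots the samples of the smaller class, padded with non-samples to make $pK$ in total. Apply Proposition 7.

By (i), the indicator of the smaller class agrees on the samples with a PL function of $j+\rho$ having $3p$ breakpoints. Lemma 1(b) computes it, and we threshold at $1/2$. The total cost is $K+O(p\log m)$. ∎

### 5.3 LN for Multi-class Classification

Once the samples have been replaced by small integers, their labels can be recovered by bit extraction. The following version needs only two registers and is proved in Appendix C.

**Proposition 8.** *Let $M\ge C$ and $y_1,\dots,y_M\in[C]$. From the states $\langle i,0\rangle$, $i\in[M]$, we can reach at cost $O(\sqrt{M\log C})$ states whose last register $Y$ satisfies $|Y-y_i|\le1/4$.*

*Proof of Theorem 3 in general.* With the same rescaling and the same $K$, sort the samples. Take $x_2,x_4,\dots$ as pivots, padded to make $pK$ in total. By Proposition 7(ii), all samples receive different pairs $(l,j)$.

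By Lemma 1(b), at further cost $2p$ we reach $\langle i,0\rangle$ with $i=p(l-1)+j$. These indices are distinct and lie in $[M]$, where $M=4pK$ satisfies $C\le M\le2m+4p$. Apply Proposition 8, with arbitrary labels at unused indices. The scores $cY-c^2/2$, $c\in[C]$, classify all samples. ∎

**Summary.** With Theorem 1, we have $D_W(m,C)=(1+o(1))\,m/(W^2+W-4)$ uniformly in $C$, whenever $W\ge4$ and $W=o((m/\log m)^{1/4})$.

## 6 Related Work

The closest work is Ni et al. (2024). The model, the reduction of LN to spherical projection, and the idea of merging samples by projection come from that paper. Ni et al. (2025) prove universal approximation with parallel LN units. Ni et al. (2026) study normalization placed next to an activation, and use the fact that it is nearly linear far from the origin. The quadratic case of Lemma 1(a) uses the next term of that expansion. We are not aware of an earlier determination of the leading constant of $D_W(m,C)$ at any width.

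Sontag (1992) compared the interpolation and classification capacities of networks. Sontag (1997) showed that certain analytic classes with $k$ parameters fail to shatter an open set of samples of size $2k+2$. Theorem 1 is a semialgebraic version of that bound, applied after removing the symmetries of LN. For ReLU networks, separated samples can be memorized with a sublinear number of parameters (Vardi et al., 2022), whereas exponentially close samples require linearly many (Siegel, 2023). Yang and Yang (2026) give width–depth trade-offs, including the order $W^2L\asymp m$ for such close samples. These ReLU results concern orders of growth rather than leading constants.

Several of our tools are also known. Deducing interpolation from a full-rank Jacobian is the method of Madden and Thrampoulidis (2024) and Madden (2024). Building PL functions one breakpoint per layer resembles the construction of Lin and Jegelka (2018). Proposition 8 adapts bit extraction (Bartlett et al., 1998; Vardi et al., 2022) and repeated folding (Telgarsky, 2016). The new ingredients are the fourfold merge, the removal of confusions at the end, and the storage of $p$ numbers per layer.

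## 7 Conclusion

We determined the leading term of the worst-case depth of LN-Nets for binary classification at every fixed width $W\ge3$, and for any number of classes at every fixed width $W\ge4$. At width 3, we also determined the depth needed for real labels up to an additive constant.

**Limitation and Future Work.** For width 3 and $C\ge3$ classes, our bounds leave the leading constant between $1/8$ and $(1-1/C)/4$. Our error terms are of lower order only when $W=o((m/\log m)^{1/4})$. The constructions use real weights with no bound on size or precision, and say nothing about training.

## Appendix A. Proof of Lemma 1

(a) Let $Q$ be a positive definite quadratic form in $u=(1,z)$. Write $Q(u)=\|M_0u\|^2$ with $M_0$ invertible. One layer gives $(M_0u,\sqrt Q)$, and a linear map then gives $(1,z,\sqrt Q)$.

For affine $\ell$, take $Q=\ell^2+\varepsilon(1+\|z\|^2)$. Then $\sqrt Q\to|\ell|$ as $\varepsilon\downarrow0$. For a nonnegative polynomial $\omega$ of degree at most 2, take $Q=1+2\varepsilon\omega+\varepsilon^2\|z\|^2$. Then $(\sqrt Q-1)/\varepsilon\to\omega$.

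(b) A PL function of $w$ is an affine function plus a linear combination of the functions $|w-s|$, where $s$ runs over its breakpoints. Use (a) once for each $s$, and add the required multiples to all other registers.

(c) A PL function with one breakpoint costs 1 by (a). In general, let $g_1$ be strictly increasing with a single breakpoint, located at a breakpoint of $g$ and with the same ratio of slopes there. Then $g\circ g_1^{-1}$ is strictly increasing with $b-1$ breakpoints. The claim follows by induction. ∎

## Appendix B. Proofs Related to Width Three

### B.1 Proof of Proposition 1

Call a family of sets, indexed by small $\varepsilon>0$, *admissible of size $k$* if it consists of $k$ points $a_i(\varepsilon)$ with distinct finite limits as $\varepsilon\to0$, and three sinks $s_i(\varepsilon)$ with

$$
\varepsilon s_1\to1,\qquad\varepsilon^2s_2\to1,\qquad\varepsilon^2s_3\to2 .
$$

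**Lemma 2.** *For an admissible family of size $k\ge5$ and all small $\varepsilon$, there is a regular stage such that the images form an admissible family of size $k-4$.*

*Proof.* Number the points so that their limits increase, and put $d_i=\lim|a_i-a_3|$. Then $d_1>d_2>0$ and $0<d_4<d_5<\cdots$. Use new parameters $(\bar\nu,\bar\alpha,\zeta,\beta)$, with $\bar\nu,\zeta,\beta>0$, given by

$$
\nu=\varepsilon^2\bar\nu,\qquad\alpha=\varepsilon^2\bar\alpha,\qquad t=a_3(\varepsilon)-\varepsilon(\zeta-\bar\nu/\zeta).
$$

For each $\varepsilon$, this change of parameters is a diffeomorphism. We have $\psi(a_3)=\varepsilon\zeta$ exactly. For $i=1,2$,

$$
\frac{\psi(a_i)}{\varepsilon^2}=\frac{2\bar\nu}{t-a_i+\sqrt{(t-a_i)^2+4\varepsilon^2\bar\nu}}\to\frac{\bar\nu}{d_i}.
$$

Also $\psi(a_j)\to d_j$ for $j\ge4$, and $\psi(s_i)/s_i\to1$. On the parameter region $\bar\nu/d_1>\bar\alpha$, it follows that

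$$
\varepsilon^2G(a_i)\to\frac\beta{\bar\nu/d_i-\bar\alpha}\ \ (i=1,2),\qquad\varepsilon G(a_3)\to\frac\beta\zeta,
$$
$$
G(a_j)\to d_j+\frac\beta{d_j}\ \ (j\ge4),\qquad\frac{G(s_i)}{s_i}\to1 .
$$

Each left side is a smooth function of the parameters and of $\varepsilon$, the $a_i$ and the $1/s_i$, including at their limiting values. So the convergence is locally $C^1$ in the parameters.

Consider the map

$$
E_\varepsilon=\Big(\varepsilon^2\big(G(a_1)-G(s_3)\big),\ \varepsilon^2\big(G(a_2)-G(s_2)\big),\ \varepsilon\big(G(a_3)-G(s_1)\big),\ G(a_4)-G(a_5)\Big).
$$

It converges locally in $C^1$ to

$$
E_0=\Big(\frac\beta{\bar\nu/d_1-\bar\alpha}-2,\ \ \frac\beta{\bar\nu/d_2-\bar\alpha}-1,\ \ \frac\beta\zeta-1,\ \ d_4-d_5+\frac\beta{d_4}-\frac\beta{d_5}\Big).
$$

The limit vanishes at the following point of the region:

$$
\beta=\zeta=d_4d_5,\qquad\bar\nu=\frac\beta{2(1/d_2-1/d_1)},\qquad\bar\alpha=\frac{\bar\nu}{d_1}-\frac\beta2 .
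$$

Its Jacobian there is block triangular and invertible. The fourth component depends only on $\beta$, with nonzero derivative. The third depends only on $(\zeta,\beta)$, with nonzero derivative in $\zeta$. The first two have an invertible derivative in $(\bar\nu,\bar\alpha)$, because $d_1\ne d_2$.

A nondegenerate zero persists under small $C^1$ perturbations. So for small $\varepsilon$, $E_\varepsilon$ has a zero with invertible Jacobian, and these zeros converge to the point above. We use these parameters.

The four pairs in $E_\varepsilon$ are merged. The function $d+\beta/d$ is strictly increasing for $d\ge d_5>\sqrt\beta$, so $G(a_5),\dots,G(a_k)$ have distinct finite limits. The sinks keep their asymptotics. Hence no other pair is merged, the image family is admissible, and (R2) follows from the invertible Jacobian.

Finally, $\psi-\alpha$ is positive at all the points for small $\varepsilon$. It tends to $0$ at $a_1,a_2,a_3$, to $\infty$ at the sinks, and to $d_j\ne\sqrt{d_4d_5}$ at $a_j$ for $j\ge4$. This gives (R1). ∎

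To prove Proposition 1, add the sinks $\varepsilon^{-1},\varepsilon^{-2},2\varepsilon^{-2}$ to the given points. Apply Lemma 2 exactly $\lceil k/4\rceil-1$ times, and fix $\varepsilon$ small enough for all these applications. At most seven points remain.

Let $a<a'$ be the two smallest remaining points. Take $t=\alpha=0$, $\nu=1$ and $\beta=\psi(a)\psi(a')$. Since $\psi$ is positive and increasing, only this pair is merged and (R1) holds. Condition (R2) holds because $\partial_\beta(G(a)-G(a'))=1/\psi(a)-1/\psi(a')\ne0$. At most six such stages leave a single point. ∎

### B.2 Proof of Proposition 2

We show that a chain of regular stages ending in one point can give its outputs any prescribed velocities $(w_a)$, up to a common additive constant. The proof is by induction on the number of stages. With no stage, there is one point and nothing to prove.

Otherwise write $\Phi=\Psi\circ G$, where $G$ is the first stage, and use dots for parameter variations. Then

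$$
\dot\Phi(a)=\Psi'(G(a))\,\dot G(a)+\dot\Psi(G(a)).
$$

By (R1), $\Psi'(G(a))\ne0$. By (R2), we can choose $\dot G$ so that $w_a-\Psi'(G(a))\dot G(a)$ has the same value at both points of every merged pair. This quantity is then a function of $G(a)$. By induction, some $\dot\Psi$ realizes it up to a constant.

The parameter $b$ supplies the missing constant, and $\chi'(x_*)\ne0$. Hence the $\lambda_a$ are independent.

Now let $x\notin A$ be sent to $x_*$, and let $a\in A$. Consider the first stage after which their directions agree. Their values $z_x$ and $z_a$ in this stage are different. Both are finite and greater than $\alpha$, because the common output represents a real number.

Vary only the parameter $\beta$ of this stage. The difference of the two outputs changes at rate $1/(z_x-\alpha)-1/(z_a-\alpha)\ne0$. The later stages and $\chi$ multiply this rate by a nonzero number. Thus $\lambda_x\ne\lambda_a$. ∎

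### B.3 Proof of Proposition 3

Complete the forms $u_a=\lambda_a$, $a\in A$, to linear coordinates $(u,w)$. For $x\in X_0\setminus A$, write $\lambda_x=\sum_ac_{x,a}u_a+\mu_x(w)$.

First consider those $x$ with $\mu_x=0$. Evaluating at the common vector gives $\sum_ac_{x,a}=1$. Since $\lambda_x$ is none of the $u_a$, at least two coefficients are nonzero, say $c_{x,a'}$ and $c_{x,a''}$.

Choose independent uniform $N$-th roots of unity $\omega_a$, and put $\Omega_x=\sum_ac_{x,a}\omega_a$. The sum $s$ of the terms with $a\ne a'$ vanishes with probability at most $1/N$, as we see by conditioning on everything except $\omega_{a''}$. If $s\ne0$, the equation $|s+c_{x,a'}\omega_{a'}|=1$ fixes $\operatorname{Re}(\bar s\,\omega_{a'})$, so it has at most two solutions. Thus $\Pr(|\Omega_x|=1)\le3/N$. Since $3m/N<1$, we can fix the $\omega_a$ so that $|\Omega_x|\ne1$ for all these $x$.

Put $u_a=\operatorname{Re}(\omega_ae^{\mathrm i\vartheta})$ and $\tau=\cos N\vartheta$, where $\sin N\vartheta\ne0$. The roots of $T_N-\tau$ are exactly the numbers $\operatorname{Re}(\omega e^{\mathrm i\vartheta})$ with $\omega^N=1$. So $T_N(u_a)=\tau$ for all $a\in A$.

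If $\mu_x=0$, then $T_N(\lambda_x)=\tau$ requires $\operatorname{Re}((\Omega_x-\omega)e^{\mathrm i\vartheta})=0$ for one of these $\omega$. Since $\Omega_x\ne\omega$, this excludes only finitely many $\vartheta$ modulo $2\pi$. Fix any other admissible $\vartheta$.

For each $x$ with $\mu_x\ne0$, the equation $T_N(\lambda_x)=\tau$ now confines $w$ to finitely many affine hyperplanes. Choose $w$ outside all of them, and let $\xi=(u,w)$. ∎

## Appendix C. Proofs Related to Wider LN-Nets

### C.1 Proof of Proposition 4

Put $P_0(z)=\|z\|^2$ and $P_k=P_{k-1}-\eta R_k$. By Lemma 1(a), we reach $(1,z,P_0(z))$ at cost 1. It suffices to show that one layer takes $v=(1,z,P_{k-1}(z))$ to $(1,z',P_k(z'))$, where $z'$ is smooth in $(\eta,z)$ and

$$
z'=z+\eta R_k(z)(z-\gamma_k)/\Delta+o(\eta),\qquad\Delta=\|z-\gamma_k\|^2+\sigma_k^2 .
$$

The first-order terms then add under composition.

On $\mathbb R^W$, consider the quadratic form $q(v_0,z,r)=v_0^2P_k(z/v_0)-v_0r$, and write $q(\cdot,\cdot)$ for its symmetric bilinear form. Let $c=(1,\gamma_k,\|\gamma_k\|^2+\sigma_k^2)$. At $\eta=0$, $q$ has signature $(W-1,1)$ and $q(c)=-\sigma_k^2$. So for small $\eta$, $q(c)<0$ and $q$ is positive definite on the $q$-orthogonal complement of $c$.

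Let $\pi$ be the projection onto this complement along $c$. Using a $q$-orthonormal basis of the complement, the map

$$
v\mapsto\pi v+\sqrt{q(\pi v)/(-q(c))}\;c
$$

is one layer followed by a linear map. Its value has the form $v+\mu c$, and $q$ vanishes at this value.

At $\eta=0$, we have $q(v)=0$ and $q(v,c)=-\Delta/2$. Thus $v=\pi v+\lambda c$ with $\lambda=\Delta/(2\sigma_k^2)>0$, and $q(\pi v)=-\lambda^2q(c)>0$. Hence the layer is defined and $\mu=0$. For small $\eta$ and bounded $z$, it remains defined and $\mu$ is smooth in $(\eta,z)$.

Since $q(v)=-\eta R_k(z)$, expanding $q(v+\mu c)=0$ gives $\mu=-\eta R_k(z)/\Delta+o(\eta)$. Divide $v+\mu c$ by $1+\mu>0$. Because $q$ vanishes there, the result is $(1,z',P_k(z'))$ with $z'=(z+\mu\gamma_k)/(1+\mu)$. This has the required expansion. ∎

### C.2 Proof of Proposition 5

Put $\Delta=1+\|z\|^2$. The derivative of $\phi_\theta(z)$ at $\theta_0$ in the direction $(\dot R,\dot\gamma,\dot\sigma)$ is

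$$
\frac{(\dot R(z)z_n-\dot\gamma_n)\Delta+2z_n(\dot\gamma\cdot z-\dot\sigma)}{\Delta^2}.
$$

Suppose that it vanishes on the half-space $z_n>0$. Then the numerator is the zero polynomial, so $\Delta$ divides $z_n(\dot\gamma\cdot z-\dot\sigma)$. By degree, the quotient is a constant, and setting $z=0$ shows that it is zero. Hence $\dot\gamma=0$ and $\dot\sigma=0$, and then $\dot R=0$.

The $p$ partial derivatives are therefore linearly independent functions on the half-space. So there are $p$ points in it at which their evaluation matrix is invertible. Perturb these points to make their last coordinates distinct, and sort them. ∎

### C.3 Proof of Proposition 8

Let $N$ be a power of two with $2M\log_2(12C)\le N<4M\log_2(12C)$. By repeated squaring, at cost $\log_2N$ we replace the first register by $u_i=(M+i)^N$. For $i<M$,

$$
12C\le2^{N/(2M)}\le\frac{u_{i+1}}{u_i}\le e^{N/M}\le(12C)^6 .
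$$

Put $J_i=2\mathbb Z+[(y_i-\frac14)/C,\ y_i/C]$. Every closed interval of length at least 3 contains a component of $J_i$.

Split $[M]$ into $\lceil M/B\rceil$ blocks of at most $B$ consecutive indices. For each block, we find $w>0$ with $wu_i\in J_i$ throughout the block, using nested intervals. At the first index, take the interval of $w$ for which $wu_i$ lies in the component inside $(0,1]$. After index $i$, the current interval has length $1/(4Cu_i)$. Multiplying it by $u_{i+1}$ gives length at least 3, so we can pass to a subinterval that maps onto a component of $J_{i+1}$. The resulting $w$ satisfies $0<wu_i\le(12C)^{6B}$ on the block.

The map $u_i\mapsto wu_i$, with $w$ depending on the block, extends to a PL function with at most $2\lceil M/B\rceil$ breakpoints. By Lemma 1(b), we write its value $v$ into the last register.

Let $s=\lceil6B\log_2(12C)\rceil$, so that $0\le v\le2^s$. Apply $v\mapsto|v-2^r|$ for $r=s-1,\dots,1$. These maps preserve $\operatorname{dist}(v,2\mathbb Z)$ and bring $v$ into $[0,2]$, where this distance equals $1-|v-1|$. So at cost $s$ we obtain

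$$
Y=C\operatorname{dist}(wu_i,2\mathbb Z)\in[y_i-\tfrac14,\ y_i].
$$

The total cost is $\log_2N+2\lceil M/B\rceil+s$. With $B=\lceil\sqrt{M/\log_2C}\,\rceil$ and $C\le M$, this is $O(\sqrt{M\log C})$. ∎
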